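# Minimax Outcome Transformations and the Limits of Convex Support Recovery in High Dimensional Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares LASSO recovers the support of a sparse single index model (SIM) with Gaussian design once $n/\{s\log(p-s)\}$ exceeds a constant, and this constant depends on how the outcome is transformed. We ask whether a convex program can find a good transformation by itself when the link is unknown, and show that it cannot. Take any convex loss, not necessarily separable and possibly chosen after seeing the outcomes, and any symmetric convex penalty. Then, for a given outcome distribution, the LASSO with one fixed transformation succeeds on all nondegenerate links on which that program succeeds, with at most a constant factor more observations. For identity covariance, equal signal sizes and $s=p^{\theta+o(1)}$, the factor is at most $(1+\sqrt\theta)^2$. In this setting we also solve the minimax problem for links whose inverse regression curve is monotone with variance at least $\rho^2$. As $\rho\to0$, the best $L_1$-penalized convex program needs $\{2+o(1)\}(1+\sqrt\theta)^2\rho^{-2}\log(1/\rho)\,s\log p$ observations. This is attained by transforming the outcome to Student $t_2$ scores with normal tails. Ranks and normal scores need order $\rho^{-4}s\log p$ or more, while a non-convex two-step procedure removes the factor $\log(1/\rho)$.

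## 1 Introduction

Before running a high dimensional regression, an analyst has to choose a scale for the outcome. Raw values, logarithms, ranks and normal scores are all in common use. The choice can be studied in the single index model
$$Y=f(X^\top\beta_0,\varepsilon),\qquad X\sim N(0,\Sigma),\qquad \varepsilon\perp\!\!\!\perp X,\tag{1}$$
where $f$ and the law of $\varepsilon$ are unknown, $\beta_0\in\mathbb R^p$ is $s$-sparse, and $\beta_0^\top\Sigma\beta_0=1$. We write $Z=X^\top\beta_0$ and
$$n_{p,s}=n/\{s\log(p-s)\}.$$

Neykov, Liu and Cai (2016) proved that the LASSO applied to $g(Y)$ recovers the signed support when $n_{p,s}$ is large, provided that $g(Y)$ is correlated with $Z$. They observed that such a $g$ exists exactly when $\operatorname{Var}\{\mathbb E(Z\mid Y)\}>0$. Two of the directions they left open are the adaptive choice of $g$ and the use of other convex losses.

In this paper we ask whether the second direction can deliver the first: *can a convex program learn the transformation?* There are natural candidates. One can minimize $\|g-\mathbb X\beta\|_2^2+\lambda\|\beta\|_1$ jointly over $\beta$ and a convex set of transformed outcomes $g$. One can also penalize a partial likelihood or a pairwise ranking loss. Each of these fits the link implicitly, and might be expected to do well on many links at once.

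We show that no such program improves on a fixed transformation by more than a constant factor, and that in the sparsest regime it does not improve at all. The sample size that a convex program needs on a family of links is governed by the *convex hull* of their inverse regression curves $\mathbb E(Z\mid Y)$. The choice of one good transformation is therefore a minimax problem for the whole class of convex methods. We solve it, with the sharp constant, for weak monotone links.

### 1.1 Overview of Related Work

Wainwright (2009) found the sharp support recovery threshold of the LASSO in the Gaussian linear model. Neykov, Liu and Cai (2016) extended the sufficient condition to SIMs, up to constants. Selection methods based on the ranks of the outcome are analyzed by Wang and Zhu (2015), Rejchel and Bogdan (2020) and Tang et al. (2023). For estimation error, Plan and Vershynin (2016) and Thrampoulidis, Abbasi and Hassibi (2015) showed that a nonlinear link acts like additional noise. Our Proposition 1 is a routine sharpening along these lines. Its factor $(1+\sqrt\theta)^2$ is familiar from the normal means model (Butucea et al., 2018).

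Optimal convex losses for a given noise law were derived by Bean et al. (2013) and Feng et al. (2024). The latter also estimate the loss from pilot residuals. Celentano and Montanari (2022) proved a gap between convex penalties and Bayesian message passing in the linear model. The obstruction studied here is different, since it arises from using one program for several links. It resembles the fact that linear estimators of a linear functional perform no better on a parameter space than on its convex hull (Cai and Low, 2004).

The maximin choice of a score is classical in testing. Gastwirth (1966) studied it for rank tests. Abelson and Tukey (1963) found the maximin contrast against all monotone trends, and the $t_2$ part of our transformation is the continuous form of their contrast. We add the constraint imposed by a Gaussian index and, more importantly, a lower bound that holds for all convex programs.

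Methods that do estimate a transformation, such as those of Breiman and Friedman (1985) and Lin, Zhao and Liu (2019), contain an eigenvector step. They are not convex programs in the sense defined below.

### 1.2 Organization

Section 2 states the results and Section 3 proves the lower bound for convex programs. Section 4 evaluates the constants, and Section 5 discusses what remains open. The other proofs are in the appendices.

## 2 Main Results

### 2.1 Preliminaries and Notation

We observe $n$ independent copies of $(X,Y)$, collected in $\mathbb X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^n$. Put $\mathbf Z=\mathbb X\beta_0$, let $S$ be the support of $\beta_0$, and let $z=\operatorname{sign}(\beta_{0S})$. The $j$th column of $\mathbb X$ is $\mathbb X_j$. Throughout,
$$s\to\infty,\qquad \log s/\log p\to\theta\in[0,1),\qquad n_{p,s}\to\kappa\in(0,\infty).$$
"With high probability" means with probability tending to one. We use two sets of conditions on the design. The second is a special case of the first.

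**Assumption 1 (General Design).** For a constant $M$, the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and
$$\|\Sigma_{S^c,S}\Sigma_{S,S}^{-1}\|_{\infty,\infty}\le1-1/M,\qquad\|\Sigma_{S,S}^{-1}\|_{\infty,\infty}\le M,\qquad\min_{j\in S}|\beta_{0j}|\ge1/(M\sqrt s).$$

**Assumption 2 (Identity Design).** $\Sigma=\mathbb I$, and $|\beta_{0j}|=1/\sqrt s$ for $j\in S$.

A *link* $P$ is the joint law of $(Z,Y)$, and does not change with $n$. Let $U\sim\mathrm{Unif}(0,1)$ be the probability integral transform of $Y$, randomized at atoms. The *inverse regression curve* of $P$ is
$$m_P(u)=\mathbb E(Z\mid U=u).$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Thus $\|m_P\|^2=\operatorname{Var}\{\mathbb E(Z\mid Y)\}$.

A family $\mathcal F$ of links is *regular* if its members share the law of $Y$ and, under each of them, $Z$ has a conditional density given $Y$. Sharing the law of $Y$ means that the outcomes alone do not reveal the link. For any family we define
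$$c(\mathcal F)=\inf\big\{\|m\|:m\in\operatorname{conv}\{m_P:P\in\mathcal F\}\big\}.$$

**Definition (Convex Program).** A convex program is an estimator
$$\hat\beta=\operatorname*{argmin}_{\beta\in\mathbb R^p}\ L(\mathbb X\beta)+Q(\beta),\tag{2}$$
where $L:\mathbb R^n\to\mathbb R$ and $Q:\mathbb R^p\to\mathbb R$ are convex, $Q$ is invariant under permutations and sign changes of the coordinates, and $0$ is the only minimizer of $Q$. Both functions may depend measurably on $(n,p,s)$, on $\mathbf Y$ and on independent randomization, but not on $\mathbb X$.

The program *succeeds* if its minimizer is unique, has the signed support of $\beta_0$, and satisfies $\hat\beta^\top\Sigma\beta_0>0$. The last requirement is automatic when $\Sigma=\mathbb I$. The program is *consistent on* $\mathcal F$ if it succeeds with high probability under each $P\in\mathcal F$.

The loss need not be smooth or a sum over observations. Nuisance parameters that enter in a jointly convex way can be minimized out, so the candidates from the introduction are all covered. The penalty may be the $L_1$ norm, the elastic net or a sorted $L_1$ norm.

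Finally, $\kappa^*(\mathcal F)$ denotes the infimum of the values of $\kappa$ at which some convex program with $Q=\lambda\|\cdot\|_1$ is consistent on $\mathcal F$.

### 2.2 LASSO with a Fixed Transformation

A *score* is a function $J\in L^2(0,1)$ with $\|J\|=1$. Let $R_i$ be the rank of $Y_i$, with ties broken at random. The *LASSO with score* $J$ is
$$\hat\beta=\operatorname*{argmin}_\beta\frac1{2n}\|g-\mathbb X\beta\|_2^2+\lambda\|\beta\|_1,\qquad g_i=n\int_{(R_i-1)/n}^{R_i/n}J(u)\,du.\tag{3}$$
For $c\in(0,1]$ put
$$\kappa_\theta(c)=2+2(1+\sqrt\theta)^2(c^{-2}-1).$$

**Proposition 1.** Let $J$ be a score and $c_0\in(0,1]$.

i. Under Assumption 1 there are constants $t_0,C>0$, depending only on $M$, with the following property. If $\kappa\ge C/c_0^2$ and $\lambda=t_0c_0/\sqrt s$, then (3) is consistent for every link with $\langle J,m_P\rangle\ge c_0$.

ii. Under Assumption 2 the same conclusion holds whenever $\kappa>\kappa_\theta(c_0)$, with $\lambda=t/\sqrt s$ for some $t=t(\kappa,\theta,c_0)$. Conversely, if $c=\langle J,m_P\rangle\in(0,1)$ and $\kappa<\kappa_\theta(c)$, then (3) is not consistent under $P$ for any deterministic sequence $\lambda$.

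For a known link the best score is $m_P/\|m_P\|$, and its threshold is $\kappa_\theta(\|m_P\|)$.

### 2.3 General Convex Programs

Let $\Sigma_{S^c|S}$ be the conditional covariance of $X_{S^c}$ given $X_S$, and put $\omega=\mathbb E\|N(0,\Sigma_{S^c|S})\|_\infty$. Under Assumption 1, Sudakov's inequality gives $\omega\asymp\sqrt{\log p}$, so that $\omega^2\|\beta_0\|_1^2\asymp s\log p$.

**Theorem 2.** Suppose that a convex program is consistent on a regular family $\mathcal F$.

i. Under Assumption 1,
$$\limsup\ \omega\|\beta_0\|_1/\sqrt n\le c(\mathcal F).$$
In particular, $\kappa\ge2/c(\mathcal F)^2$ under Assumption 2.

ii. Let Assumption 2 hold and $Q=\lambda\|\cdot\|_1$. Suppose that, for some $\sigma\in(0,1)$, every link in $\mathcal F$ has a representation $Z=W+\sigma\xi$ with $\xi\sim N(0,1)$ independent of $(W,Y)$. Then
$$\kappa\ge2(1+\sigma^2\sqrt\theta)^2/c(\mathcal F)^2.$$

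**Corollary 3.**

i. Let $\mathcal F$ be regular with $c(\mathcal F)>0$. Under Assumption 1, $\kappa^*(\mathcal F)\asymp c(\mathcal F)^{-2}$. Under Assumption 2,
$$2/c(\mathcal F)^2\le\kappa^*(\mathcal F)\le\kappa_\theta(c(\mathcal F)),$$
and the two bounds coincide when $\theta=0$. The upper bounds are attained by (3) with a single score.

ii. Fix a law of $Y$ and a convex program run at level $\kappa$. Let $\mathcal F$ consist of all links with this outcome law, and with a conditional density of $Z$, under which the program is consistent. Then there is one score for which (3) is consistent on all of $\mathcal F$. This holds at every level $\kappa'\ge C(M)\kappa$ under Assumption 1, and at every level $\kappa'>(1+\sqrt\theta)^2\kappa$ under Assumption 2.

*Proof.* Let $m_*$ be the point of least norm in the closed convex hull of $\{m_P\}$. By the projection theorem, $J=m_*/\|m_*\|$ satisfies $\langle J,m_P\rangle\ge c(\mathcal F)$ for all $P\in\mathcal F$. Now combine Proposition 1 with Theorem 2.i, using $\kappa_\theta(c)\le2(1+\sqrt\theta)^2/c^2$. ∎

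**Remark 1.** The loss can be arbitrarily large, even when $f$ is nondecreasing in the index. Let $P_k$ be the link under which $Y$ is obtained from an independent uniform variable by replacing its $k$th binary digit with $1(Z>0)$. The curves $m_{P_k}$ are orthogonal and have squared norm $2/\pi$. Under Assumption 2 with $\theta=0$, each link alone has $\kappa^*=\pi$, but
$$\kappa^*(\{P_1,\dots,P_K\})=K\pi.$$
No convex program is consistent on the whole sequence at any finite $\kappa$.

### 2.4 Monotone Links

Let $\mathcal F_\rho$ be the set of all links for which $m_P$ is nondecreasing and $\|m_P\|\ge\rho$. By the monotone likelihood ratio property, $m_P$ is nondecreasing whenever $Y=G\{h(Z)+\varepsilon\}$ with $G,h$ increasing and $\varepsilon$ log-concave. This includes the models used by Neykov, Liu and Cai (2016) in their lower bound and in their simulations.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathcal I=\varphi\circ\Phi^{-1}$. For $\rho^2<2/\pi$, let $u_\rho$ be the unique root in $(0,1/2)$ of $\mathcal I(u)=\rho\sqrt{u(1-u)}$. Define
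$$J_\rho(u)=\begin{cases}\dfrac{\rho\,(2u-1)}{2\sqrt{u(1-u)}},&u_\rho\le u\le1-u_\rho,\\[2mm]\Phi^{-1}(u),&\text{otherwise.}\end{cases}$$
The first expression is a multiple of the quantile function of Student's $t_2$ distribution. With $z_\rho=\Phi^{-1}(1-u_\rho)$, put
$$A_\rho=1+\frac12\log\frac{1-u_\rho}{u_\rho},\qquad\delta_\rho=\frac{2u_\rho}{\rho^2}\operatorname{Var}(Z\mid Z>z_\rho).$$
As $\rho\to0$ we have $A_\rho\sim\log(1/\rho)$ and $\delta_\rho\to0$.

**Theorem 4.** Let $0<\rho^2<2/\pi$ and let Assumption 2 hold.

i. We have
$$\frac{2A_\rho}{\rho^2}\le\kappa^*(\mathcal F_\rho)\le\kappa_\theta\Big(\frac{\rho}{\sqrt{A_\rho+\delta_\rho}}\Big).$$
The upper bound is attained by the LASSO with score $J_\rho/\|J_\rho\|$. When $\theta=0$ it equals $2(A_\rho+\delta_\rho)/\rho^2$.

ii. For every $\theta\in[0,1)$, as $\rho\to0$,
$$\kappa^*(\mathcal F_\rho)=\{2+o(1)\}(1+\sqrt\theta)^2\,\frac{\log(1/\rho)}{\rho^2}.$$
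The same holds for the subfamily of linear transformation models $Y=G(aZ+\varepsilon)$ with $G$ increasing and $\varepsilon$ log-concave.

iii. With deterministic $\lambda$, the threshold of normal scores on $\mathcal F_\rho$ is $\kappa_\theta(\rho^2)\asymp\rho^{-4}$. It is strictly larger than the upper bound in part i. The threshold of centered ranks, $J(u)=\sqrt{12}(u-1/2)$, is at least of order $\rho^{-4}\log(1/\rho)$ as $\rho\to0$.

**Remark 2.** Under Assumption 1 the same proof gives $\kappa^*(\mathcal F_\rho)\asymp\rho^{-2}\log(1/\rho)$ as $\rho\to0$. The analyst does not need to know the signal strength. One takes $\rho$ to be the weakest strength of interest. On every monotone link at least that strong, $J_\rho$ retains at least a fraction $1/(A_\rho+\delta_\rho)$ of the largest possible squared correlation with $Z$; see (8).

#### 2.4.1 Tuning and Adaptation

In practice $\lambda$ is chosen with the help of $\mathbb X$, for instance by cross validation. Over a bounded range of values, this changes the lower bound only by a constant factor.

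**Proposition 5.** Let Assumption 2 hold, let $\rho^2<2/\pi$, and fix an integer $N\ge1$. Let the loss $L$ and a grid $\Lambda\subset[\lambda_0,2^N\lambda_0]$ of at most $p$ points be chosen without using $\mathbb X$. Let $Q=\lambda\|\cdot\|_1$, where $\lambda\in\Lambda$ is selected by any rule, which may use $\mathbb X$ and even $\beta_0$. If the resulting estimator is consistent on $\mathcal F_\rho$, then $\kappa\ge A_\rho/(2N\rho^2)$.

An explicit search over transformations does remove the logarithm. It is enough to keep the transformation whose LASSO path starts first.

> **Algorithm 1.** Input: the data, scores $J_1,\dots,J_K$, and $\lambda$.
> 1. Form the transformed outcomes $g^{(1)},\dots,g^{(K)}$ as in (3).
> 2. Let $\hat k$ maximize $\|\mathbb X^\top g^{(k)}\|_\infty$.
> 3. Output the LASSO with score $J_{\hat k}$.

**Proposition 6.** Under Assumption 2, for every $\kappa>\kappa_\theta(\rho)$ there are finitely many scores and a value of $\lambda$ for which Algorithm 1 is consistent on $\mathcal F_\rho$.

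Hence, as $\rho\to0$, the best $L_1$-penalized convex program needs $\{1+o(1)\}\log(1/\rho)$ times the sample size that suffices for Algorithm 1.

## 3 Proof of Theorem 2

We run the program on several data sets which share the outcomes but come from different links. The dual solution for the data set with the largest optimal value turns out to be a good transformation for all the others.

Any auxiliary randomization is treated as part of $\mathbf Y$. Write
$$\mathbb X=\mathbf Z(\Sigma\beta_0)^\top+\mathbb X_\perp,\tag{4}$$
where $\mathbb X_\perp$ is independent of $(\mathbf Z,\mathbf Y)$.

### 3.1 Comparing Two Designs

The *restricted program* minimizes (2) over vectors supported on $S$. Let $V(\mathbb X)$ be its optimal value and $Q_S$ its penalty. A *certificate* of a restricted minimizer $\beta$ is a vector $\psi\in\mathbb R^n$ with
$$-\psi\in\partial L(\mathbb X\beta),\qquad\mathbb X_S^\top\psi\in\partial Q_S(\beta_S).$$
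Certificates exist because $L$ and $Q$ are finite. We call $\beta$ *correct* if $\operatorname{sign}(\beta_S)=z$ and $\beta^\top\Sigma\beta_0>0$.

**Lemma 7.** Fix $L$ and $Q$. Let $\psi$ be a certificate for the design $\mathbb X$, and let $\beta'$ be a restricted minimizer for a design $\mathbb X'$. If $V(\mathbb X')\le V(\mathbb X)$, then $\psi^\top(\mathbb X'-\mathbb X)\beta'\ge0$.

*Proof.* Let $\psi$ certify $\beta$. Adding the subgradient inequalities
$$L(\mathbb X'\beta')\ge L(\mathbb X\beta)-\psi^\top(\mathbb X'\beta'-\mathbb X\beta),\qquad Q(\beta')\ge Q(\beta)+\psi^\top\mathbb X(\beta'-\beta)$$
gives $V(\mathbb X')\ge V(\mathbb X)-\psi^\top(\mathbb X'-\mathbb X)\beta'$. ∎

If the two designs share $\mathbb X_\perp$ and $\beta'$ is correct, then by (4) the lemma reads
$$V(\mathbb X')\le V(\mathbb X)\quad\Longrightarrow\quad\psi^\top\mathbf Z'\ge\psi^\top\mathbf Z.\tag{5}$$

**Lemma 8.** Suppose that $Z$ has a conditional density given $Y$. There is a unit vector $\bar\psi$, determined by $(\mathbf Y,\mathbb X_S)$, such that almost surely every certificate of a correct minimizer is a positive multiple of $\bar\psi$. Moreover, for each $\epsilon\in(0,1)$,
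$$\mathbb P\big\{\text{success and }\bar\psi^\top\mathbf Z<(1-\epsilon)\omega\|\beta_0\|_1\big\}\to0.$$
Under Assumption 2 this probability is eventually at most $\exp(-p^\epsilon)$.

*Proof.* Let $\psi$ certify a correct $\beta$. Changing the sign of $\beta_j$ leaves $Q$ unchanged, so the subgradient inequality gives $z_j\mathbb X_j^\top\psi\ge0$ for $j\in S$. Also $\mathbb X_S^\top\psi\ne0$, because $\beta_S$ does not minimize $Q_S$. Hence $\psi^\top\mathbf Z>0$. It follows that two such certificates are either positive multiples of each other or linearly independent.

Fix $(\mathbf Y,\mathbb X_\perp)$. For $v\in\mathbb Q^n$, let $B_v$ be the set of $\mathbf Z$ for which there are certificates $\psi_1,\psi_2$ of correct minimizers with $\psi_1^\top v<0<\psi_2^\top v$. This set is a projection of a Borel set, so it is Lebesgue measurable.

Suppose that $B_v$ contains two points $\mathbf Z$ and $\mathbf Z+tv$ with $t\ne0$, labeled so that $\mathbf Z$ has the larger optimal value. Then (5) gives $t\psi_1^\top v\ge0$ and $t\psi_2^\top v\ge0$, which is impossible. So $B_v$ meets each line parallel to $v$ at most once, and it is a null set. Taking the union over $v$ proves the first claim. When there is no correct minimizer, we let $\bar\psi$ be a fixed unit vector.

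If the program succeeds, there is a certificate with $\mathbb X^\top\psi\in\partial Q(\hat\beta)$. Moving the entry $\hat\beta_j$, $j\in S$, to a position $k\notin S$ with either sign leaves $Q$ unchanged. Therefore $z_j\mathbb X_j^\top\psi\ge|\mathbb X_k^\top\psi|$, and
$$\bar\psi^\top\mathbf Z\ge\|\beta_0\|_1\,\|\mathbb X_{S^c}^\top\bar\psi\|_\infty.$$
Given $(\mathbf Y,\mathbb X_S)$, the vector $\mathbb X_{S^c}^\top\bar\psi$ is Gaussian with covariance $\Sigma_{S^c|S}$. By Anderson's inequality and Gaussian concentration, its sup norm is below $(1-\epsilon)\omega$ with probability at most $\exp\{-\epsilon^2\omega^2/(2M)\}\to0$.

Under Assumption 2 its coordinates are independent standard normals and $\omega\sim\sqrt{2\log p}$. The probability is then at most $\exp\{-p^{1-(1-\epsilon)^2-o(1)}\}$. ∎

### 3.2 The Cost of Excluding the Null Variables

We treat both parts of the theorem together, taking $\sigma=0$ and $W=Z$ in part i. Fix a finite convex combination $\bar m=\sum_{k\le K}a_km_{P_k}$. Let $\mathbf m_k\in\mathbb R^n$ have entries $\mathbb E_{P_k}(Z\mid Y=Y_l)$, $l\le n$, and put $\bar{\mathbf m}=\sum_ka_k\mathbf m_k$. By the law of large numbers, $\|\bar{\mathbf m}\|_2/\sqrt n\to\|\bar m\|$ in probability.

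Construct $2K$ data sets, two from each link. They share $\mathbf Y$, $\mathbb X_\perp$ and a standard Gaussian vector $\boldsymbol\xi$. Their indices are $\mathbf Z^{(i)}=\mathbf W^{(i)}+\sigma\boldsymbol\xi$, where the $\mathbf W^{(i)}$ are conditionally independent given $\mathbf Y$. The functions $L$ and $Q$ are the same for all of them. With high probability the program succeeds on all of them.

Let $i\ne i'$, and let data set $i'$ come from $P_k$. Given data set $i$, the variable $\bar\psi_i^\top(\mathbf W^{(i')}-\mathbf m_k)$ has mean zero and variance at most $\max_l\operatorname{Var}_{P_k}(W\mid Y=Y_l)$. This is a maximum of $n$ identically distributed integrable variables, so it is $o_P(n)$. Thus
$$\bar\psi_i^\top\mathbf W^{(i')}=\bar\psi_i^\top\mathbf m_k+o_P(\sqrt n)$$
simultaneously for all such pairs.

Let $*$ denote a data set with the largest optimal value. By (5), $\bar\psi_*^\top\mathbf W^{(i')}\ge\bar\psi_*^\top\mathbf W^{(*)}$ for every $i'$. Each link has a data set other than $*$. Averaging over these with the weights $a_k$ gives
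$$\bar\psi_*^\top\bar{\mathbf m}\ge\bar\psi_*^\top\mathbf Z^{(*)}-\sigma\bar\psi_*^\top\boldsymbol\xi-o_P(\sqrt n).\tag{6}$$
When $\sigma=0$, the Cauchy–Schwarz inequality and Lemma 8 yield $\limsup\omega\|\beta_0\|_1/\sqrt n\le\|\bar m\|$. Taking the infimum over $\bar m$ proves part i.

### 3.3 The Cost of Sign Consistency

From now on the conditions of part ii hold. Put $\tau=\sqrt{2/\kappa}$, so that $\omega\|\beta_0\|_1/\sqrt n\to\tau$. It remains to bound the term involving $\boldsymbol\xi$ in (6).

**Lemma 9.** Consider one link in $\mathcal F$, and let $q\in\mathbb R^n$ be a unit vector determined by $\mathbf Y$. Put $x=\bar\psi^\top q$ and $D=-\bar\psi^\top\boldsymbol\xi$. Then
$$D/\sqrt n\ge\sigma\tau\sqrt\theta\,\max(x,0)-o_P(1).$$

*Proof.* Use an orthonormal basis of $\mathbb R^S$ whose first vector is $e_0=\beta_{0S}=z/\sqrt s$. In this basis $\mathbb X_S=[\mathbf W+\sigma\boldsymbol\xi,\ \mathbb G]$, and $\Gamma=[\boldsymbol\xi,\mathbb G]$ is a standard Gaussian matrix independent of $(\mathbf Y,\mathbf W)$.

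A correct minimizer has the form $\mu(e_0+w)$ with $\mu>0$ and $w\perp e_0$. Its fitted vector is $\mu\{\mathbf W+\Gamma(\sigma e_0+w)\}$. Its certificates satisfy $\mathbb X_S^\top\psi=\lambda\sqrt s\,e_0$, so
$$\Gamma^\top\bar\psi=-De_0.$$

*Step 1: the solution is nearly parallel to $e_0$.* On success, $\hat\beta_S$ is the unique minimizer of $L(\mathbb X_S\beta)+\lambda\sqrt s\,e_0^\top\beta$, because this convex function agrees with the restricted objective near $\hat\beta_S$. The law of this function is invariant under rotations fixing $e_0$. Hence, on the event that it has a unique minimizer $\mu(e_0+w)$ with $\mu>0$ and $w\neq0$, the direction of $w$ is uniform in $e_0^\perp$.

Correct signs require $z_jw_j>-1/\sqrt s$ in the original coordinates. By Lemma 10.iii, there is a deterministic $b=\{1+o(1)\}/\sqrt{2\log s}$ such that $\|w\|_2\le b$ with high probability.

Write $\zeta=\Gamma^\top q=\zeta_0e_0+\zeta_1e_1$, where $\zeta_1\ge0$ and $e_1\perp e_0$ is a unit vector. Let $\mathcal E$ be the event that all of the following hold:

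- the restricted minimizer is unique and correct, and its certificates are positive multiples of $\bar\psi$;
- $\|w\|_2\le b$;
- $|\zeta_0|\le s^{1/4}$ and $|\zeta_1-\sqrt s|\le s^{1/4}$.

Then $\mathbb P(\mathcal E)\to1$.

*Step 2: a comparison within any event of positive probability.* Suppose that $B\subset\mathcal E$ has probability at least $\delta>0$. Fix $(\mathbf Y,\mathbf W)$ for which its conditional probability is at least $\delta$. Let $\mathcal T$ be a bijection that preserves the law of $\Gamma$.

Split $B$ at a median of $V$ into an upper part $B_+$ and a lower part $B_-$, each of probability at least $\delta/2$. By Lemma 10.ii there are $\Gamma\in B_+$ and $\Gamma'\in B_-$ such that the Frobenius norm of $\mathcal T\Gamma-\Gamma'$ is bounded in terms of $\delta$. Lemma 7 gives $\bar\psi^\top(\Gamma'-\Gamma)(\sigma e_0+w')\ge0$, where $w'$ belongs to the solution for $\Gamma'$. Therefore some $\Gamma\in B$ and some $w'\perp e_0$ with $\|w'\|_2\le b$ satisfy
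$$\bar\psi^\top(\mathcal T\Gamma-\Gamma)(\sigma e_0+w')\ge-C_\delta.\tag{7}$$

*Step 3: two choices of $\mathcal T$.* First let $\mathcal T$ change the sign of $\boldsymbol\xi$. Then (7) says that $2\sigma D\ge-C_\delta$. For large $s$, no point of $B=\mathcal E\cap\{D<-s^{1/4}\}$ satisfies this, so $\mathbb P(B)<\delta$. Since $\delta$ is arbitrary, $D\ge-s^{1/4}$ with high probability.

Next let $O$ be the rotation from $e_0$ toward $e_1$ through the angle $\alpha=1/\log s$, and put
$$\mathcal T\Gamma=(\mathbb I-qq^\top)\Gamma O+q\zeta^\top.$$
This map leaves $\zeta$ unchanged. It preserves the law of $\Gamma$, because $(\mathbb I-qq^\top)\Gamma$ is rotation invariant and independent of $\zeta$. The left side of (7) now equals
$$-\{(D+x\zeta_0)e_0+x\zeta_1e_1\}^\top(O-\mathbb I)(\sigma e_0+w').$$
The $e_0$ coordinate of $(O-\mathbb I)(\sigma e_0+w')$ has absolute value at most $\alpha(b+\alpha)$. Its $e_1$ coordinate is $\alpha\sigma+O(\alpha^2)$. Dividing (7) by $\alpha$, we obtain
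$$(|D|+s^{1/4})(b+\alpha)\ge\sigma x\sqrt s-o(\sqrt s).$$

Since $\sqrt{s/n}/(b+\alpha)\to\tau\sqrt\theta$, this implies $|D|/\sqrt n\ge\sigma x\tau\sqrt\theta-o(1)$. As before, for each $\epsilon>0$ the event $\mathcal E\cap\{|D|/\sqrt n<\sigma x\tau\sqrt\theta-\epsilon\}$ must have vanishing probability. Together with $D\ge-s^{1/4}$, this proves the lemma. ∎

By part i we have $\bar m\ne0$. Apply Lemma 9 to each of the $2K$ data sets with $q=\bar{\mathbf m}/\|\bar{\mathbf m}\|_2$. Then (6) and Lemma 8 give
$$x_*\|\bar m\|\ge\tau+\sigma^2\tau\sqrt\theta\,\max(x_*,0)-o_P(1).$$
With high probability this keeps $x_*$ positive and bounded away from zero. Since $x_*\le1$, dividing by $x_*$ shows that $\|\bar m\|\ge\tau(1+\sigma^2\sqrt\theta)$. Taking the infimum over $\bar m$ proves part ii. ∎

## 4 Numerical Studies

We evaluate the formulas of Theorem 4 for $\theta=0$ and $z_\rho=1,2,3$. Each entry is a worst-case threshold on $\mathcal F_\rho$ divided by $2/\rho^2$, the threshold for a known link of strength $\rho$. The entries come from the closed forms and are not simulation results.

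| $\rho^2$ | Any convex program (at least) | Score $J_\rho$ | Normal scores | Centered ranks (at least) |
|---|---|---|---|---|
| 0.439 | 1.83 | 1.98 | 2.28 | 2.49 |
| 0.131 | 2.88 | 2.92 | 7.63 | 14.9 |
| 0.0146 | 4.30 | 4.32 | 68.6 | 247 |

The score $J_\rho$ is within 8% of the lower bound in the first row, and within 2% in the other two. The entries in the last two columns come from a link under which the index only determines whether the outcome falls in an extreme tail.

## 5 Discussion

For support recovery in a SIM with unknown link, we have shown that a convex program can be replaced by least squares on a fixed transformation of the outcome. Under the identity design, the replacement costs nothing to first order when $\log s=o(\log p)$, and less than a factor of four otherwise. Adaptation to the link therefore has to come from a step outside the convex program, as in Algorithm 1.

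The score $J_\rho$ protects against the worst case and is not uniformly best. In the Gaussian linear model, for example, normal scores are better.

Several questions remain open. For fixed $\rho$ our two bounds differ by the term $\delta_\rho$ and, when $\theta>0$, by a further factor of at most $(1+\sqrt\theta)^2$. The argument behind $J_\rho$ produces normal scores once $\rho^2\ge2/\pi$, and we do not know whether they are exactly minimax in that range. Proposition 5 weakens as the tuning range grows, and we make no claim about an unrestricted search over $\lambda$. Finally, Lemma 7 is deterministic, but the coupling in Section 3.2 uses the independence in (4), so non-Gaussian designs would need a new argument.

## Appendix A: Auxiliary Lemmas

**Lemma 10.**

i. Let $\mathbb H$ be an $n\times s$ standard Gaussian matrix, with $s\to\infty$ and $s/n\to0$. Then $\|(\mathbb H^\top\mathbb H/n)^{-1}-\mathbb I\|_{2,2}\le3\sqrt{s/n}$ with high probability.

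ii. If two sets are at Euclidean distance $d$, the product of their standard Gaussian measures is at most $e^{-d^2/4}$.

iii. Let $v$ be uniform on the unit sphere of a hyperplane in $\mathbb R^s$, and let $B$ be a deterministic $s\times s$ matrix. Then $\|Bv\|_\infty\le2\|B\|_{2,2}\sqrt{\log s/s}$ with high probability. If the hyperplane is $z^\perp$ with $z\in\{\pm1\}^s$, then $\min_jz_jv_j=-\{1+o_P(1)\}\sqrt{2\log s/s}$.

Part i follows from Corollary 5.35 of Vershynin (2010). Part ii is a standard form of Gaussian concentration (Ledoux, 2001). For part iii, write $v$ as a normalized projection of a standard Gaussian vector and use the usual estimates for Gaussian maxima.

**Lemma 11.** For $g$ as in (3), $\|g\|_2^2/n\to1$ and $g^\top\mathbf Z/n\to\langle J,m_P\rangle$ in probability.

*Proof.* This is the classical approximation of rank scores (Hájek and Šidák, 1967). We may take $R_i$ to be the rank of $U_i$. Then $\mathbb E\{g_1-J(U_1)\}^2\to0$ when $J$ is continuous on $[0,1]$. The same holds for all $J\in L^2$, because $J\mapsto g_1$ is a linear contraction in $L^2$. The law of large numbers completes the proof. ∎

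## Appendix B: LASSO with a Fixed Transformation

*Proof of Proposition 1.* Let $c=\langle J,m_P\rangle$, and define
$$\check\beta=(\mathbb X_S^\top\mathbb X_S)^{-1}(\mathbb X_S^\top g-n\lambda z),\qquad r=g-\mathbb X_S\check\beta.$$
By the optimality conditions (Wainwright, 2009), the LASSO has a unique solution with the correct signed support if $\operatorname{sign}(\check\beta)=z$ and $\|\mathbb X_{S^c}^\top r\|_\infty<n\lambda$. These conditions are also necessary when $<$ is replaced by $\le$.

*Part ii.* Let $\lambda\sqrt s\to t<\infty$, and use the basis of Section 3.3, so that $\mathbb X_S=[\mathbf Z,\mathbb G]$. Put $r_0=g-(c-t)\mathbf Z$. By Lemma 11,
$$\|r_0\|_2^2/n\to v:=1-c^2+t^2.$$
We have $\check\beta-(c-t)e_0=(\mathbb X_S^\top\mathbb X_S/n)^{-1}d$, where $d=\mathbb X_S^\top r_0/n-\lambda\sqrt s\,e_0$. The $e_0$ coordinate of $d$ is $o_P(1)$. The remaining part is $\mathbb G^\top r_0/n$. It has norm $\sqrt{s/n}\{\sqrt v+o_P(1)\}$, since $\mathbb G$ is independent of $r_0$.

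Lemma 10.i now gives $\|r\|_2^2/n\to v$ and
$$\check\beta=\{c-t+o_P(1)\}e_0+w,\qquad w\perp e_0,\qquad\|w\|_2=\sqrt{s/n}\{\sqrt v+o_P(1)\}.$$
The direction of $w$ is uniform, and $\mathbb X_{S^c}$ is independent of $r$. Hence, in probability,
$$\sqrt s\min_jz_j\check\beta_j\to c-t-\sqrt{2\theta v/\kappa},\qquad\sqrt s\,\|\mathbb X_{S^c}^\top r\|_\infty/n\to\sqrt{2v/\kappa}.$$

Consistency therefore holds if $\sqrt{2v/\kappa}<t<c-\sqrt{2\theta v/\kappa}$, and it requires the corresponding weak inequalities. If instead $\lambda\sqrt s\to\infty$, then $e_0^\top\check\beta<0$ with high probability. Passing to subsequences covers all deterministic $\lambda$.

On $0<t<c$ the function $v/t^2$ is nonincreasing and $\theta v/(c-t)^2$ is nondecreasing. The infimum of twice their maximum is approached at $t=c/(1+\sqrt\theta)$, and it equals $\kappa_\theta(c)$. A value of $t$ that works for $c_0$ also works for all $c\ge c_0$, because $v$ decreases in $c$.

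*Part i.* Write $\mathbb X_S=\mathbb H\Sigma_{S,S}^{1/2}$, $\gamma=\Sigma_{S,S}^{1/2}\beta_{0S}$ and $y=\lambda\Sigma_{S,S}^{-1/2}z$. For small $t_0$ we have $\|y\|_2\le c_0/2$. By Lemmas 10.i and 11,
$$(\mathbb H^\top\mathbb H)^{-1}\mathbb H^\top g=\{c+o_P(1)\}\gamma+w_1,\qquad(\mathbb H^\top\mathbb H/n)^{-1}y=\{1+o_P(1)\}y+w_2.$$
Here $w_1\perp\gamma$ and $w_2\perp y$ have norm at most $5\sqrt{s/n}$ with high probability. By rotation invariance, each has a uniform direction in its hyperplane. So, by Lemma 10.iii, with high probability
$$\check\beta=\{c+o_P(1)\}\beta_{0S}-\{1+o_P(1)\}\lambda\Sigma_{S,S}^{-1}z+\Delta,\qquad\|\Delta\|_\infty\le C(M)/\sqrt{\kappa s}.$$
The signs are correct when $t_0$ is small and $\kappa c_0^2$ is large. Also $\check\beta^\top\Sigma_{S,S}\beta_{0S}\ge c-\|y\|_2-o_P(1)$, which is positive with high probability.

Finally, $\|r\|_2^2\le\|g\|_2^2+n\,y^\top(\mathbb H^\top\mathbb H/n)^{-1}y\le2n$ with high probability. Given $(\mathbf Y,\mathbb X_S)$ and $j\notin S$, the variable $\mathbb X_j^\top r/n$ is Gaussian with mean $\lambda\Sigma_{j,S}\Sigma_{S,S}^{-1}z$ and variance at most $M\|r\|_2^2/n^2$. Thus, with high probability,
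$$\|\mathbb X_{S^c}^\top r\|_\infty/n\le(1-1/M)\lambda+C(M)/\sqrt{\kappa s}.$$
This is less than $\lambda$ when $\kappa c_0^2$ is large. ∎

## Appendix C: Monotone Links

We first check the properties of $u_\rho$. The function $k(u)=\mathcal I(u)^2-\rho^2u(1-u)$ has $k''(u)=2\{\Phi^{-1}(u)^2-1+\rho^2\}$. On $[0,1/2]$ it is therefore first convex and then concave. Also $k(0)=0$, $k'(0)<0$, $k'(1/2)=0$ and $k(1/2)>0$. So it has exactly one root in $(0,1/2)$.

Mills' ratio gives $u_\rho\sim\rho^2/\{4\log(1/\rho)\}$ and $\delta_\rho\le2u_\rho^2/\varphi(z_\rho)^2\le2/z_\rho^2$. Hence $A_\rho\sim\log(1/\rho)$ and $\delta_\rho\to0$.

*Proof of Theorem 4.* For a function $J$ with mean zero, put $H_J(u)=\int_u^1J$. Define the unit steps
$$\chi_u(v)=\frac{1(v>u)-(1-u)}{\sqrt{u(1-u)}},$$
so that $\langle J,\chi_u\rangle=H_J(u)/\sqrt{u(1-u)}$. For nondecreasing $J$ and $m$ with mean zero, Hoeffding's covariance identity gives $\langle J,m\rangle=\int H_J\,dm$.

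*Upper bound in part i.* By construction,
$$H_{J_\rho}(u)=\min\{\rho\sqrt{u(1-u)},\ \mathcal I(u)\}.$$
This function is concave, so $J_\rho$ is nondecreasing.

Let $m=m_P$ with $P\in\mathcal F_\rho$. The Cauchy–Schwarz inequality gives $H_m(u)\le\|m\|\sqrt{u(1-u)}$. Moreover $H_m(u)=\mathbb E\{Z1(U>u)\}\le\mathcal I(u)$, because among events of a given probability an upper tail of $Z$ maximizes this expectation. Since $\|m\|\ge\rho$, it follows that $H_m\le(\|m\|/\rho)H_{J_\rho}$. Integrating against $dm$ yields
$$\langle J_\rho,m\rangle\ge\rho\|m\|\ge\rho^2.\tag{8}$$

Let $\tilde J$ be obtained from $J_\rho$ by averaging it over each of $(0,u_\rho)$ and $(1-u_\rho,1)$. Then
$$\|\tilde J\|^2=\rho^2\int_{u_\rho}^{1-u_\rho}\Big\{\frac1{4u(1-u)}-1\Big\}du+2\rho^2(1-u_\rho)=\rho^2A_\rho.$$
Adding the variance within the two tails gives $\|J_\rho\|^2=\rho^2(A_\rho+\delta_\rho)$. The upper bound now follows from (8) and Proposition 1.ii.

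*Lower bound in part i.* The function $\tilde J$ is nondecreasing and constant on both tails. Hence $\tilde J=\int\chi_u\,\nu(du)$ for a positive measure $\nu$ on $[u_\rho,1-u_\rho]$. On this interval $\langle\tilde J,\chi_u\rangle=\rho$, so $\nu$ has total mass $\|\tilde J\|^2/\rho=\rho A_\rho$. Normalizing $\nu$ to a probability measure $\nu_\rho$, we get
$$\Big\|\int\chi_u\,\nu_\rho(du)\Big\|^2=1/A_\rho.\tag{9}$$

For $u\in[u_\rho,1-u_\rho]$, put $r_u=\rho\sqrt{u(1-u)}/\mathcal I(u)\le1$. Let $\varepsilon_1$ be an independent standard normal. Draw $Y$ uniformly from $(u,1)$ if $r_uZ+\sqrt{1-r_u^2}\,\varepsilon_1>\Phi^{-1}(u)$, and uniformly from $(0,u)$ otherwise. Then $Y$ is uniform on $(0,1)$ and $m_P=\rho\chi_u$.

These links form a regular subfamily $\mathcal F'\subset\mathcal F_\rho$. By (9), $c(\mathcal F')^2\le\rho^2/A_\rho$. Theorem 2.i gives the lower bound.

*Part ii.* The upper bound follows from part i. For the lower bound, fix $r,\epsilon\in(0,1)$ and put $\rho'=(1+\epsilon)\rho$ and $\rho''=\rho^{1-\epsilon}$. Let $W=r^2Z+r\sqrt{1-r^2}\,\varepsilon_1$. Then $W\sim N(0,r^2)$, and $Z-W$ is independent of $W$ with variance $\sigma^2=1-r^2$.

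For $u\in[u_{\rho''},1-u_{\rho''}]$, let $\eta$ be independent with the asymmetric Laplace density
$$\ell u(1-u)\exp[-\ell x\{u-1(x<0)\}],\qquad\ell=\frac{\rho'}{r^2\sqrt{u(1-u)}}.$$
Let $Y=G(W+\eta)$, where $G$ is the distribution function of $W+\eta$. This is a linear transformation model with log-concave noise and uniform outcome.

Integrating by parts in $W$ and in $\eta$ gives, for smooth compactly supported $k$,
$$\mathbb E\{Wk(W+\eta)\}=r^2\,\mathbb Ek'(W+\eta)=r^2\ell\,\mathbb E[\{u-1(\eta<0)\}k(W+\eta)].$$
Hence $m_P(Y)=r^2\ell\,\mathbb E\{1(\eta>0)-(1-u)\mid Y\}$.

The events $\{\eta>0\}$ and $\{W+\eta>0\}$ differ with probability at most $\ell u(1-u)\,\mathbb E|W|$. The events $\{W+\eta>0\}$ and $\{Y>u\}$ are nested, and $\mathbb P(Y>u)=\mathbb P(\eta>0)$, so they obey the same bound. By Jensen's inequality,
$$\|m_P-\rho'\chi_u\|^2\le2r\ell\rho'^2\le\rho'^2\rho^{\epsilon-o(1)},$$
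uniformly in $u$.

For small $\rho$ these links therefore lie in $\mathcal F_\rho$. By (9), applied with $\rho''$, the regular family $\mathcal F''$ that they form has
$$c(\mathcal F'')^2\le\{1+o(1)\}\frac{(1+\epsilon)^2\rho^2}{(1-\epsilon)\log(1/\rho)}.$$
Apply Theorem 2.ii. Then let $\rho\to0$, and afterwards let $r,\epsilon\to0$.

*Part iii.* Since $H_m\le\mathcal I=H_{\Phi^{-1}}$, we have $\langle\Phi^{-1},m\rangle\ge\|m\|^2\ge\rho^2$ on $\mathcal F_\rho$. Equality holds for $m=\rho\chi_{u_\rho}$. By Proposition 1.ii, the threshold of normal scores is $\kappa_\theta(\rho^2)$.

In the same way, $\|J_\rho\|^2\le\langle\Phi^{-1},J_\rho\rangle<\|J_\rho\|$. Thus $\rho^2/\|J_\rho\|>\rho^2$, which gives the strict comparison.

For centered ranks $H_J(u)=\sqrt3\,u(1-u)$. Therefore
$$\langle J,\rho\chi_{u_\rho}\rangle^2=3\rho^2u_\rho(1-u_\rho)\asymp\rho^4/\log(1/\rho),$$
and Proposition 1.ii applies again. ∎

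## Appendix D: Tuning and Adaptation

*Proof of Proposition 5.* Fix a finite convex combination $\bar m=\sum_ka_km_{P_k}$ from the family $\mathcal F'$ of Appendix C. Use the coupling of Section 3.2 with $\sigma=0$, but with $N+1$ data sets from each link. By its exponential bound, Lemma 8 holds simultaneously over $\Lambda$. So on every data set the selected certificate satisfies $\bar\psi^\top\mathbf Z\ge\{\tau-o_P(1)\}\sqrt n$, where $\tau=\sqrt{2/\kappa}$.

Split the range of $\lambda$ into $N$ dyadic blocks. Each link has two data sets whose selected values lie in a common block. Assign the link to one such block.

Consider two successful data sets in the same block, with parameters $\lambda,\lambda'$ and optimal values $V\ge V'$. The subgradient inequality for $L$, together with $\psi^\top\mathbb X\hat\beta=\lambda\|\hat\beta\|_1$, gives
$$V'\ge V-\psi^\top\mathbb X'\hat\beta'+\lambda'\|\hat\beta'\|_1.$$
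Write $\hat\beta'_S=\mu'(e_0+w')$, so that $\|\hat\beta'\|_1=\mu'\sqrt s$. Since $\mathbb G^\top\psi=0$, we obtain
$$\psi^\top\mathbf Z'\ge\lambda'\sqrt s\ge\lambda\sqrt s/2=\psi^\top\mathbf Z/2.$$

Now argue as for (6) within each block, using the data set with the largest optimal value in that block. If $B$ is the set of links assigned to the block, this gives
$$\Big\|\sum_{k\in B}a_km_{P_k}\Big\|\ge\frac\tau2\sum_{k\in B}a_k-o_P(1).$$
Nondecreasing curves with mean zero have nonnegative inner products. Summing the squares over the $N$ blocks therefore gives $\|\bar m\|^2\ge\tau^2/(4N)$. The claim follows from $c(\mathcal F')^2\le\rho^2/A_\rho$. ∎

*Proof of Proposition 6.* Choose $c_0<\rho$ with $\kappa>\kappa_\theta(c_0)$, and take $\lambda$ from Proposition 1.ii. The curves of $\mathcal F_\rho$ are monotone and bounded in $L^4$, so by Helly's theorem they are totally bounded in $L^2$. Hence there are nondecreasing scores $J_1,\dots,J_K$ such that, for each $P\in\mathcal F_\rho$, the numbers $c_k=\langle J_k,m_P\rangle$ are nonnegative and $\max_kc_k\ge c_0$.

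Given $(\mathbf Y,\mathbf Z)$, the variables $z_j\mathbb X_j^\top g$, $j\in S$, are distributed as $g^\top\mathbf Z/\sqrt s+\|g\|_2(N_j-\bar N)$, where the $N_j$ are independent standard normals with average $\bar N$. For $j\notin S$, the variables $\mathbb X_j^\top g$ are independent $N(0,\|g\|_2^2)$. By Lemma 11,
$$\frac{\|\mathbb X^\top g^{(k)}\|_\infty}{\sqrt{n\log p}}\to\max\{c_k\sqrt\kappa+\sqrt{2\theta},\ \sqrt2\}$$
in probability.

Since $\kappa c_0^2>2$, the selected score has $c_{\hat k}\ge c_0$ with high probability. By Proposition 1.ii, with high probability the LASSO succeeds simultaneously for all of the finitely many scores with $c_k\ge c_0$. ∎
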